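# Optimal Decision-Theoretic Classification with More Than Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact maximization of expected test utility for non-decomposable metrics in multiclass classification, and in multilabel classification with a per-instance budget. With two classes, monotonicity in the number of true positives is enough for an efficient algorithm. We show that from three classes on, the complexity depends on *curvature*. Our key result is that for any fixed number of classes, the exact optimum can be computed in polynomial time whenever the metric is convex in the true positives and satisfies a regularity condition. This includes mean intersection-over-union. The algorithm rests on a packing theorem: at every scale, the near-optimal predictions form only polynomially many clusters. In contrast, a broad class of concave metrics is NP-hard with three classes. For the index TP/(TP + αFP + βFN) we obtain a dichotomy: the problem is polynomial if α + β ≥ 1 and NP-hard otherwise. When the number of classes grows, every smooth metric that rewards both precision and recall is NP-hard to optimize within some additive constant.

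## 1 Introduction

Multiclass predictions are often scored by computing a non-decomposable metric for each class and averaging. Macro-F₁ and mean intersection-over-union (mean IoU, or macro-Jaccard) are the standard examples. Decision-theoretic analysis (DTA) asks for the prediction with the largest expected score on a given test set. Empirical utility maximization (EUM) instead applies the metric to the population confusion matrix (Ye et al., 2012).

Natarajan, Koyejo, Ravikumar and Dhillon (2015) solved the binary DTA problem for all metrics that increase with the true positives. Such metrics obey the probability ranking principle, so only n + 1 predictions need to be compared. They left open whether optimal multiclass and multilabel classifiers have a simple form and can be computed efficiently. The obstacle is that classes compete for instances, and each class ranks the instances differently.

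We show that a ranking principle survives, but that it no longer guarantees an efficient algorithm. For a fixed number of classes, regular convex metrics can be optimized exactly in polynomial time (Theorems 4 and 5). The standard concave metrics are NP-hard (Theorem 6). These results classify all seven metrics tabulated by Natarajan et al., with F-measure exactly on the boundary. The restriction to a fixed number of classes cannot be dropped (Theorem 7).

**Related Work:** Lewis (1995) proved the ranking principle for F-measure, and Dembczyński et al. (2017) gave fast binary approximations. For mean IoU, Nowozin (2014) approximated the objective and applied an approximate parametric linear programming method. Dai and Li (2023) derived optimal segmentation rules when classes may overlap. Wang and Dai (2025) describe the non-overlapping case as a generally intractable nonlinear assignment problem and treat it greedily. For budgeted multilabel prediction with nonlinear metrics, Schultheis et al. (2023) find local optima of an approximate objective. To our knowledge, no exact polynomial algorithm for expected mean IoU was known even with three classes. Independence of the labels matters: without it the binary Jaccard problem is already NP-hard (Chierichetti et al., 2010). In EUM, concave metrics are among the tractable ones (Narasimhan et al., 2024).

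The closest algorithmic results maximize a convex function of a bounded number of linear statistics (Hwang et al., 1999; Onn and Rothblum, 2004; Han et al., 2026). Expected IoU depends on entire Poisson-binomial distributions, so these results apply only to approximations of it. We extend that approach to objectives with a nonlinear remainder of unrestricted rank, while retaining exactness.

## 2 Preliminaries

There are $n\ge2$ test instances and $K$ classes. Given the instances, the labels form a random matrix $y\in\{0,1\}^{n\times K}$ with independent rows. Let $\eta_{ia}=\mathbb P(y_{ia}=1)$. A *prediction* is a matrix $s\in\{0,1\}^{n\times K}$ with exactly $k$ ones in each row. In *multiclass* classification, $k=1$ and each row of $y$ has a single one.

A binary metric is a function $\Phi(u,v,p)$ of the numbers of true positives, predicted positives and actual positives. It may depend on $n$. It is defined on the *feasible* triples, those with $\max(0,v+p-n)\le u\le\min(v,p)$. With $S_a=\{i:s_{ia}=1\}$, the utility is

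$$U(s)=\sum_{a=1}^K f_a(S_a),\qquad f_a(S)=\mathbb E\,\Phi\Big(\sum_{i\in S}y_{ia},\ |S|,\ \sum_{i=1}^n y_{ia}\Big).$$

Thus $U/K$ is the expected macro-average.

Our algorithm receives $\eta$ and the table of $\Phi$ as rationals of total bit length $\ell$. Distinct values of $U$ differ by at least $2^{-\ell}$. For a given $s$, the true positives and false negatives of a class are independent sums of Bernoulli variables, so $U(s)$ is computable in polynomial time (Ye et al., 2012).

Following Natarajan et al., $\Phi$ is *TP monotonic* if it is strictly increasing in $u$. We define its *curvature* by

$$\kappa(u,v,p)=\Phi(u+1,v,p)-2\Phi(u,v,p)+\Phi(u-1,v,p)$$

wherever all three triples are feasible. The first identity below is theirs, and the second iterates it. We omit the class index.

**Lemma 1 (Exchange identities).** *Let $|S|=v$, and let $u^\circ,p^\circ$ count the true and actual positives among the instances that are not being exchanged.*

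1. *Replacing $i\in S$ by $j\notin S$ changes $f$ by*
$$(\eta_j-\eta_i)\,\mathbb E[\Phi(u^\circ+1,v,p^\circ+1)-\Phi(u^\circ,v,p^\circ+1)].$$
2. *The mixed second difference of $f$ along two disjoint exchanges $i\to j$ and $i'\to j'$ is*
$$(\eta_j-\eta_i)(\eta_{j'}-\eta_{i'})\,\mathbb E\,\kappa(u^\circ+1,v,p^\circ+2).$$

*Proof.* An exchange has no effect unless exactly one of its two labels is positive. Hence both identities hold pointwise, without the expectations and with $y$ in place of $\eta$. Take expectations and use independence. ∎

## 3 Ranking and Tractability for General Performance Metrics

We begin with the form of the optimal classifier. The proof is in Appendix A.1.

**Proposition 2 (Ranking principle).** *If $\Phi$ is TP monotonic and $s$ is optimal, there are strictly increasing functions $g_1,\dots,g_K$ such that $s$ assigns each instance $i$ to $k$ classes with the largest scores $g_a(\eta_{ia})$.*

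For two-class classification this is a threshold rule. With more classes it can leave exponentially many candidates, so we need a second property.

**Definition 3 (Regular TP convexity).** $\Phi$ is *regularly TP convex* if there is an integer $C_0$ such that, for every $n$ and $v$, either $\kappa(\cdot,v,\cdot)$ vanishes identically, or it is positive and

$$|\ln\kappa(u,v,p)-\ln\kappa(u',v,p')|\le C_0\Big(\frac{|u-u'|}{v}+|\ln p-\ln p'|\Big).\tag{1}$$

**Theorem 4 (Main Result 1).** *If $\Phi$ is regularly TP convex, then for any budget $k$ an exact maximizer of $U$ can be computed deterministically in time $n^{O(K^7)}\,\mathrm{poly}(\ell)$. The implied constants depend only on $C_0$.*

Nothing is assumed about the probabilities, the class frequencies or the gap between the best two predictions. The proof is in Section 4. The method also applies beyond macro-averages, as shown in Appendix A.6.

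**Theorem 5.** *Fix $K$ and a function $\psi$ of the normalized $K\times K$ confusion matrix that is $C^3$ on a neighborhood of the simplex. Suppose $\psi$ and $\nabla\psi$ are rational and polynomial-time computable at rational points. If $\psi$ is strongly convex, with a common modulus, on each set of confusion matrices with given row and column sums, then a multiclass prediction maximizing $\mathbb E\psi$ can be computed in polynomial time.*

Reversing the curvature changes the complexity. The next two theorems are proved in Appendix B.

**Theorem 6 (Main Result 2).** *Let $\Phi(u,v,p)=\phi(u/n,v/n,p/n)\in[0,1]$, and suppose that:*

1. *$\phi$ is continuous where its third argument lies in $(0,1)$, and correcting a false positive or false negative never lowers it;*
2. *$\phi$ is $C^2$ near $z_0=(\frac16,\frac13,\frac13)$, and $\partial_u^2\phi(z_0)<0$;*
3. *$\chi(t)=\phi(\frac t3,\frac{2t}3,\frac13)$ is concave on $[0,1]$, with $\chi'(\frac12)>0>\chi''(\frac12)$.*

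*Then finding an optimal multiclass prediction is NP-hard for every fixed $K\ge3$.*

The third condition ensures that two classes with equal claims on a group of instances do best by sharing it.

**Theorem 7.** *Let $\Gamma:[0,1]^2\to[0,1]$ be continuous with $\Gamma(\cdot,0)=0$, and $C^2$ with positive first partial derivatives on $(0,1]^2$. Let $\Phi=\Gamma(u/v,u/p)$ for $u>0$ and $\Phi=0$ for $u=0$, except that $\Phi(0,0,0)\in[0,1]$ is arbitrary. There is an $\varepsilon>0$ such that, with $K$ part of the input, finding a multiclass prediction that maximizes $U/K$ within $\varepsilon$ is NP-hard.*

### 3.1 Consequences for Standard Metrics

**The Tversky Family:** For rational $\alpha,\beta>0$, let

$$\Phi_{\alpha,\beta}=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}}=\frac{u}{X-\omega u},\qquad X=\alpha v+\beta p,\quad \omega=\alpha+\beta-1,$$

with $0/0=1$. Jaccard has $\alpha=\beta=1$, and the F-measures have $\omega=0$.

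**Corollary 8 (Dichotomy).** *For each fixed $K\ge3$, optimal multiclass prediction under $\Phi_{\alpha,\beta}$ takes polynomial time if $\alpha+\beta\ge1$, and is NP-hard if $\alpha+\beta<1$.*

*Proof.* Direct calculation gives

$$\kappa=\frac{2\omega X}{(X-\omega(u-1))(X-\omega u)(X-\omega(u+1))}.$$

This vanishes if $\omega=0$. Suppose $\omega>0$. Each of the four nonconstant factors is affine in $(u,p)$ and is at least $\min(1,\alpha,\beta)\max(v,p)$. Moving to $(u',p')$ therefore multiplies it by at most $1+C|u-u'|/v+C|p-p'|/p$, for a constant $C\ge1$. Since $\ln(1+Cx)\le C\ln(1+x)$ and $\ln(1+|p-p'|/p)\le|\ln p-\ln p'|$, condition (1) follows.

If $\omega<0$, then $\partial_u^2\phi<0$, and $\chi(t)=t/(\beta+(1+\alpha-\beta)t)$ has $\chi'>0>\chi''$. Theorem 6 applies. ∎

**Other Metrics:** Frequency-weighted IoU multiplies the Jaccard curvature by $p/n$, which preserves (1). The Rand index is covered by Theorem 5. Balanced accuracy (AM) and $u/\sqrt{vp}$ (G-TP/PR, with its coefficients given as rationals) have $\kappa=0$. The case $\kappa=0$ is elementary, since fixing the class sizes leaves a transportation problem.

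The G-Mean, H-Mean and Q-Mean are concave functions of (TPR, TNR), where we set undefined rates to 1. At $z_0$ the rates are $(\frac12,\frac34)$. There, each Hessian is negative in every direction not parallel to $(2,3)$. Changing $u$ moves the rates along $(2,1)$, and $\chi$ follows the line $(t,1-t/2)$. Differentiation gives $\chi'(\frac12)>0$ in all three cases, so Theorem 6 applies.

| Macro-averaged metric | Curvature in TP | Fixed $K\ge3$ |
|---|---|---|
| Jaccard, frequency-weighted IoU, Tversky with $\alpha+\beta>1$ | convex | polynomial |
| F-measures, AM, G-TP/PR | affine | polynomial |
| G-Mean, H-Mean, Q-Mean, Tversky with $\alpha+\beta<1$ | concave | NP-hard |

## 4 Algorithms

We split the utility into a convex function of the expected true positives and a nearly additive remainder. We then search for the slope of the convex part at the optimum. The remainder is always evaluated exactly.

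### 4.1 Splitting the Utility

A *cell* $\mathcal S$ is the set of predictions with prescribed column sums and prescribed values in some entries. A maximum flow computation finds a member of a cell or shows that it is empty.

A *rotation* is a matrix $d$ whose nonzero entries alternate between $+1$ and $-1$ around a simple cycle of the instance–class bipartite graph. It *applies at* $s\in\mathcal S$ if $s+d\in\mathcal S$. In each column it performs at most one exchange. There are at most $M=(nK)^{K+1}$ rotations.

For $s,s'\in\mathcal S$, the matrix $s'-s$ has zero row and column sums. It is therefore a sum of at most $N=nK$ rotations with disjoint supports, which we call a *decomposition*. Adding any subfamily of a decomposition to $s$ gives a member of $\mathcal S$.

**Definition 9.** Let $\Lambda\ge1$. A *$(\Lambda,\gamma)$-splitting in dimension $D$* consists of functions $H,R$ on $\mathcal S$ with $U=H+R$, a linear map $m:\mathbb R^{n\times K}\to\mathbb R^D$, and slopes $\lambda:\mathcal S\to\mathbb R^D$. Writing $|x|=\|m(x)\|_2$ for a matrix $x$, we require

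$$H(s')-H(s)-\langle\lambda(s),m(s'-s)\rangle\ge\tfrac12|s'-s|^2,\tag{2}$$

$$\|\lambda(s')-\lambda(s)\|\le\Lambda|s'-s|,\tag{3}$$

$$\big|R(s+d+e)-R(s+d)-R(s+e)+R(s)\big|\le\gamma|d||e|\tag{4}$$

for all $s,s'\in\mathcal S$ and all disjointly supported rotations $d,e$ that apply at $s$.

**Proposition 10.** *Let $\Phi$ be regularly TP convex, let $\Lambda=8\cdot3^{C_0}$, and let $\gamma\in(0,1)$. The predictions can be partitioned into $n^{O(K/\gamma^2)}$ explicit cells. Each has a $(\Lambda,\gamma)$-splitting in dimension $K$ that can be evaluated exactly in time $\mathrm{poly}(\ell,1/\gamma)$.*

The proof is in Appendix A.2. The bound in (4) shrinks with the sizes of both rotations, which keeps it useful at arbitrarily fine scales.

### 4.2 An Exact Algorithm for Split Utilities

Fix a nonempty cell and a splitting. Put $A=5\Lambda D$, let $h$ be the least positive integer with $2^h>(1+16\Lambda^2A^2h)^D$, and put $B=16Ah$. For constant $\Lambda$ we have $h=O(D\log 2D)$. From now on assume

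$$\gamma\le\frac1{8A^2\sqrt h}.\tag{5}$$

Let $s^*$ maximize $U$ on the cell, and call $s$ *$r$-good* if $U(s)\ge U(s^*)-r^2$. For $\mu\in\mathbb R^D$ define

$$L_\mu(s)=R(s)+\langle\mu,m(s)\rangle.$$

A step of *steepest ascent* applies the rotation that increases $L_\mu$ most, if any does.

**Lemma 11 (Local search).** *If no rotation improves $L_{\lambda(s^*)}$ at $s$, then $s$ is optimal in the cell. Moreover, suppose $\|\mu-\lambda(s^*)\|\le\sigma$ with $\sigma>0$. Put $r=24\Lambda D^2\sigma$ and $G_0=\max L_\mu-\min L_\mu$. After at least $2N\ln(2+G_0/\sigma^2)$ steps from any starting point, steepest ascent is at an $r$-good $s$ with $\|\lambda(s)-\mu\|\le r$.*

Thus a single slope vector takes over the role of the binary threshold. We may need it to exponential precision, so a grid search is too slow. The following theorem shows that little of the grid is relevant.

**Theorem 12 (Packing).** *Let $F=M(1+16AB\Lambda^2N^2)^D$. For every $r>0$, any set of $r$-good predictions with pairwise distances $|s-s'|\ge Br$ has at most $F^h$ members.*

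The bound does not depend on $r$. Both statements are proved in Appendices A.3–A.5. The algorithm subdivides and prunes, in the manner of optimistic optimization (Munos, 2011).

Enlarge $\ell$ polynomially, if necessary, so that $2^\ell$ bounds $H$, $R$, $\|m\|$ and $\|\lambda\|$ in absolute value on the cell.

**Algorithm 1: Computing an optimum in one cell**

1. Start with one live cube, $[-2^\ell,2^\ell]^D$.
2. Let $\rho$ be the side of the live cubes. Set $\sigma=D\rho$ and $r=24\Lambda D^2\sigma$.
3. For each live cube, with center $\mu$, run steepest ascent on $L_\mu$ for the $O(N(\ell+D))$ steps required by Lemma 11. Call the result $s_\mu$. Let $\hat s$ be the result with the largest utility.
4. If $r^2<2^{-\ell}$, return $\hat s$.
5. Keep a cube only if $U(s_\mu)\ge U(\hat s)-r^2$ and $\|\lambda(s_\mu)-\mu\|\le r$. Split each kept cube into $2^D$ equal cubes and go to Step 2.

**Correctness of Algorithm 1:** By Lemma 11, a cube containing $\lambda(s^*)$ is always kept, so $\hat s$ is always $r$-good. Distinct utilities differ by at least $2^{-\ell}$, so the output is optimal. There are $O(\ell+D)$ rounds.

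To count the kept cubes, take a maximal $2Br$-separated set of $2r$-good predictions. It has at most $F^h$ members. For a kept cube, $s_\mu$ is $2r$-good. By (3), the center $\mu$ then lies within $3\Lambda Br$ of the slope of one of these members. Centers are $\rho$-separated, so at most

$$F^h(1+6\Lambda Br/\rho)^D=F^h(1+144\Lambda^2BD^3)^D$$

cubes are kept in each round. The running time is $(nKD)^{O((K+D)D\log2D)}\,\mathrm{poly}(\ell)$.

*Proof of Theorem 4.* For $D=K$, condition (5) holds for some $\gamma=\Theta(K^{-3})$. Run Algorithm 1 on each of the $n^{O(K^7)}$ cells of Proposition 10, and return the best result. ∎

**Consistency:** If $\Phi\in[0,1]$, replacing $\eta$ by an estimate $\hat\eta$ changes every $U(s)$ by at most $\sum_{i,a}|\hat\eta_{ia}-\eta_{ia}|$. The regret of the plug-in procedure is at most twice this sum. As in the binary case, consistent probability estimates give a consistent classifier.

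## 5 Conclusions and Future Work

Monotonicity in the true positives gives a ranking principle for any number of classes. Among the standard metrics, curvature determines whether the optimum can be computed exactly and efficiently. In particular, expected mean IoU can be maximized in polynomial time for each fixed number of classes.

The exponent in Theorem 4 is large, and we do not propose Algorithm 1 as a practical method. Reducing the exponent, and deciding how far (1) can be weakened, are natural next questions. Theorem 6 uses probabilities of high precision. It rules out exact optimization unless P = NP, but does not rule out good approximation for fixed $K$.

## References

- P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *J. Economic Theory*, 2001.
- F. Chierichetti, R. Kumar, S. Pandey and S. Vassilvitskii. Finding the Jaccard median. *SODA*, 2010.
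- H.-A. Choi, K. Nakajima and C. Rim. Graph bipartization and via minimization. *SIAM J. Discrete Math.*, 1989.
- B. Dai and C. Li. RankSEG: a consistent ranking-based framework for segmentation. *JMLR*, 2023.
- K. Dembczyński, W. Kotłowski, O. Koyejo and N. Natarajan. Consistency analysis for binary classification revisited. *ICML*, 2017.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- S. Han, L. Li and Y. Li. A geometric perspective on polynomially solvable convex maximization. *Optimization Online*, 2026.
- F. Hwang, S. Onn and U. Rothblum. A polynomial time algorithm for shaped partition problems. *SIAM J. Optimization*, 1999.
- D. Lewis. Evaluating and optimizing autonomous text classification systems. *SIGIR*, 1995.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.
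- N. Natarajan, O. Koyejo, P. Ravikumar and I. Dhillon. Optimal decision-theoretic classification using non-decomposable performance metrics. arXiv:1505.01802, 2015.
- S. Nowozin. Optimal decisions from probabilistic models: the intersection-over-union case. *CVPR*, 2014.
- S. Onn and U. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 2004.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- E. Schultheis, M. Wydmuch, W. Kotłowski, R. Babbar and K. Dembczyński. Generalized test utilities for long-tail performance in extreme multi-label classification. *NeurIPS*, 2023.
- Z. Wang and B. Dai. RankSEG-RMA: an efficient segmentation algorithm via reciprocal moment approximation. *NeurIPS*, 2025.
- N. Ye, K. Chai, W. Lee and H. Chieu. Optimizing F-measures: a tale of two approaches. *ICML*, 2012.

## Appendix A

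### A.1 Proof of Proposition 2

We use a trading-cycle argument as in Bogomolnaia and Moulin (2001). Form a directed graph on the entries $(i,a)$. Add a *row arc* $(i,a)\to(i,b)$ when $s_{ia}=1$ and $s_{ib}=0$. Add a *column arc* $(i,b)\to(j,b)$ when $\eta_{ib}\ge\eta_{jb}$, and call it *strict* if the inequality is strict.

Suppose a simple cycle contains a strict arc. It must also contain a row arc. Flip the entries at both ends of each of its row arcs, which preserves row sums. Each maximal run of column arcs now describes an exchange that adds an instance at least as probable as the one it removes. In at least one run the added instance is strictly more probable. By Lemma 1, performing these exchanges in turn increases $U$, a contradiction.

So no strict arc lies on a cycle. Score each node by the number of nodes reachable from it, including itself. Scores do not increase along arcs, and they decrease along strict arcs. In column $a$ the score is therefore a strictly increasing function of $\eta_{ia}$, which we extend to $g_a$. The row arcs give the claim. ∎

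### A.2 Proof of Proposition 10

Implied constants depend only on $C_0$. Let $\tau$ be an integer that is a sufficiently large constant multiple of $\lceil\gamma^{-2}\rceil$. Put $\nu_a=2+\sum_i\eta_{ia}$, and call the entry $(i,a)$ *heavy* if $\eta_{ia}>\nu_a/\tau$. Each column has fewer than $\tau$ heavy entries.

A cell prescribes all column sums $v_a$, all heavy entries, and the whole of each column with $v_a<\tau$. There are $n^{O(K\tau)}$ cells.

We build the splitting one class at a time. If $v_a<\tau$ or $\kappa(\cdot,v_a,\cdot)\equiv0$, all mixed differences of $f_a$ within the cell vanish. We then put $m_a=\lambda_a=0$ and assign $f_a$ to $R$. Consider any other class, and drop $a$ and the argument $v$ from the notation.

**Estimating the curvature.** Extend $\kappa$ to all $0\le u\le v$ and $p\ge2$ by McShane's formula,

$$\ln\kappa(u,p)=\min_{(u',p')}\Big\{\ln\kappa(u',p')+C_0\big(|u-u'|/v+|\ln p-\ln p'|\big)\Big\},$$

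where the minimum is over the original domain. This preserves the original values and (1).

Let $P=2+\sum_iy_i$, so that $\mathbb EP=\nu$, and let $Z=\max(P/\nu,\nu/P)$. We have $P\ge2$, and the Chernoff estimates give $\mathbb P(P<\nu/2)\le e^{-(\nu-2)/8}$ and $\mathbb Ee^{P/\nu}=O(1)$. Hence each fixed moment of $Z$ is $O(1)$. With $\kappa_0=\kappa(0,\nu)$, condition (1) gives

$$(eZ)^{-C_0}\le\kappa(t,P)/\kappa_0\le(eZ)^{C_0}\qquad(0\le t\le v).$$

Therefore the numbers $\bar\theta_t=\mathbb E\kappa(t,P)$ are all $\Theta(\kappa_0)$. Also by (1), any two are within a factor $e^{C_0}$.

Consider two disjoint exchanges of non-heavy entries at a set $S$. Let $t\in[0,v]$ be an integer within 3 of $z=\sum_{i\in S}\eta_i$. Let $Y$ be the sum of the four exchanged labels, so that $P=p^\circ+2+Y$. Define

$$X=\frac{|u^\circ+1-t|}{v}+\frac{Y}{p^\circ+2}\le3.$$

By (1),

$$|\kappa(u^\circ+1,p^\circ+2)-\kappa(t,P)|\le\kappa(t,P)(e^{C_0X}-1)=O(\kappa_0Z^{C_0}X).$$

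We have $\mathbb E(u^\circ+1-t)^2\le v/4+16$. The variable $Y$ is independent of $p^\circ$, and $\mathbb EY^2\le4\,\mathbb EY\le16\nu/\tau$. Since $p^\circ+2\ge P/3$, we also have $\mathbb E(p^\circ+2)^{-2}=O(\nu^{-2})$. Thus $\mathbb EX^2=O(1/\tau)$, and Cauchy–Schwarz gives

$$|\mathbb E\kappa(u^\circ+1,p^\circ+2)-\bar\theta_t|=O(\kappa_0\tau^{-1/2}).$$

From the explicit formulas above, compute rationals $\theta_0,\dots,\theta_v$ approximating the $\bar\theta_t$ with relative error at most $1/\tau$. By the choice of $\tau$,

$$|\mathbb E\kappa(u^\circ+1,p^\circ+2)-\theta_t|\le\gamma\theta_{\min}/4,\qquad\theta_{\max}\le2e^{C_0}\theta_{\min}.\tag{6}$$

**The splitting.** Let $\xi$ be the $C^1$ piecewise quadratic function on $[0,v]$ with $\xi(0)=\xi'(0)=0$ and $\xi''(x)=\theta_{\lfloor x\rfloor}$. Choose a rational $w>0$ with $\theta_{\min}/4\le w^2\le\theta_{\min}$. The class contributes $\xi(z)$ to $H$ and $f(S)-\xi(z)$ to $R$. Its coordinates of $m$ and $\lambda$ are $wz$ and $\xi'(z)/w$. Since $1\le\xi''/w^2\le\Lambda$, conditions (2) and (3) hold.

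Suppose two exchanges change $z$ by $\delta$ and $\delta'$. The mixed difference of $\xi(z)$ is $\delta\delta'$ times an average of values $\theta_t$ with $|t-z|\le3$. By Lemma 1 and (6), the mixed difference of $f-\xi$ is at most $\gamma|w\delta||w\delta'|$ in absolute value. Summing over classes and applying Cauchy–Schwarz proves (4). ∎

### A.3 A Growth Lemma

The *weight* of a family of rotations is $\sum_j|d_j|$. Telescoping extends (4) to two disjoint families of disjointly supported rotations that apply at $s$. The mixed difference of $R$ along their sums is at most $\gamma$ times the product of their weights, in absolute value. The same holds for every $L_\mu$.

Put $c=1/(8D^2)$. By (5), $\gamma\le c/4$ and $\gamma A\le1$.

**Lemma 13.** *Let $s$ be $r$-good, let $s'\in\mathcal S$, and let $W$ be the weight of any decomposition of $s'-s$. Then*

$$L_{\lambda(s)}(s)-L_{\lambda(s)}(s')\ge cW^2-2r^2.\tag{7}$$

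*If $s'$ is also $r$-good and $|s'-s|\ge r$, then $W\le A|s'-s|$.*

*Proof.* Write $L=L_{\lambda(s)}$. For every $x\in\mathcal S$, (2) gives

$$L(s)-L(x)\ge U(s)-U(x)+\tfrac12|x-s|^2\ge\tfrac12|x-s|^2-r^2.\tag{8}$$

Choose a coordinate $a$ with $\sum_j|m_a(d_j)|\ge W/D$. Let $x_+$ be the sum of the rotations with $m_a(d_j)\ge0$, and $x_-$ the sum of the others. Then $|x_+|+|x_-|\ge W/D$.

Apply (8) to $s+x_+$ and to $s+x_-$. The mixed difference of $L$ along $x_+$ and $x_-$ is at most $\gamma W^2/4$, so

$$L(s)-L(s')\ge\frac{W^2}{4D^2}-2r^2-\frac{\gamma W^2}4\ge cW^2-2r^2.$$

For the second claim, add (7) to its counterpart with $s$ and $s'$ interchanged:

$$2cW^2-4r^2\le\langle\lambda(s')-\lambda(s),m(s'-s)\rangle\le\Lambda|s'-s|^2.$$

Hence $W^2\le20\Lambda D^2|s'-s|^2\le A^2|s'-s|^2$. ∎

### A.4 Proof of Lemma 11

Allow $\sigma=0$ for the moment. At the current point $s$, put $G=L_\mu(s^*)-L_\mu(s)$, and decompose $s^*-s$ into rotations $d_j$ of total weight $W$. Applying (7) at $s^*$ gives

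$$G\ge cW^2-\sigma W\ge\frac{cW^2}2-\frac{\sigma^2}{2c}.\tag{9}$$

Telescoping (4) gives

$$G\le\sum_j\big[L_\mu(s+d_j)-L_\mu(s)\big]+\frac{\gamma W^2}2.$$

If $G>\sigma^2/(2c)$, then (9) yields $W^2\le4G/c$, so $\gamma W^2/2\le G/2$. Some rotation then improves $L_\mu$ by at least $G/(2N)$.

For $\sigma=0$, a local maximum must therefore have $G\le0$. It is optimal by the first inequality in (8), applied at $s^*$.

For $\sigma>0$, the stated number of steps gives $G\le\sigma^2/(2c)$, and then $W\le3\sigma/(2c)$ by (9). By (8) and (3),

$$U(s^*)-U(s)\le G+\sigma W\le2\sigma^2/c,\qquad\|\lambda(s)-\mu\|\le\Lambda W+\sigma\le3\Lambda\sigma/c.$$

Since $r=3\Lambda\sigma/c$, both conclusions follow. ∎

### A.5 Proof of Theorem 12

A large separated set of good predictions has a large subset on which one common rotation has almost no effect on the linearized utility. This confines the slopes of the subset to a neighborhood of a hyperplane. Repeating the argument produces a new normal direction each time, which cannot continue for long.

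If $d$ applies at $s$, define its *gain* by

$$\Delta_d(s)=R(s+d)-R(s)+\langle\lambda(s),m(d)\rangle.$$

By (8), $\Delta_d(s)\le r^2$ whenever $s$ is $r$-good.

Call $(\mathcal P,r;d_1,\dots,d_l)$ a *configuration* if:

- the members of $\mathcal P$ are $r$-good and pairwise at least $Br$ apart;
- each $d_i$ is a rotation with $|d_i|>0$ that applies at every $s\in\mathcal P$ and satisfies $|\Delta_{d_i}(s)|\le r|d_i|$ there.

The set in the theorem is a configuration with $l=0$. Write $w_i=m(d_i)/|d_i|$ and $b=1/(2A)$.

**Claim.** *If $|\mathcal P|\ge2$, there are a configuration $(\mathcal P',r';d_1,\dots,d_{l+1})$ with $|\mathcal P'|\ge|\mathcal P|/F$ and a vector $g$ such that*

$$\|g\|\le\Lambda,\qquad\langle g,w_{l+1}\rangle\ge b,\qquad|\langle g,w_i\rangle|\le\frac b{2\sqrt h}\quad(i\le l).\tag{10}$$

*Proof of the claim.* Take $s\in\mathcal P$ and a nearest other member $s'$. Put

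$$t=|s'-s|\ge Br,\qquad g=\frac{\lambda(s')-\lambda(s)}t.$$

Then $\|g\|\le\Lambda$. Decompose $s'-s=\sum_je_j$. By Lemma 13, the weight of this decomposition is $W\le At$.

*The old directions.* Since $d_i$ applies at both $s$ and $s'$, these predictions agree on its support. It is therefore disjoint from every $e_j$. Comparing $\Delta_{d_i}(s')$ with $\Delta_{d_i}(s)$ and telescoping (4) gives

$$t\,|\langle g,m(d_i)\rangle|\le(2r+\gamma W)|d_i|.$$

Thus $|\langle g,w_i\rangle|\le2/B+\gamma A\le b/(2\sqrt h)$.

*A new direction.* Using (2) in both directions gives $\sum_j\langle g,m(e_j)\rangle\ge t$. On the other hand, $\sum_j\big(b|e_j|+t/(2N)\big)\le t$. Hence some $e=e_j$ satisfies

$$\langle g,m(e)\rangle\ge b|e|+\frac t{2N}.$$

In particular,

$$\frac t{2\Lambda N}\le|e|\le At.\tag{11}$$

*Its gain is small.* Both $\Delta_e(s)$ and $\Delta_{-e}(s')$ are at most $r^2$. Their sum is

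$$[R(s+e)-R(s)]-[R(s')-R(s'-e)]-t\langle g,m(e)\rangle\ge-(\gamma A+\Lambda)\,t|e|.$$

Using $r\le t$ and (11), we obtain

$$|\Delta_e(s)|\le r^2+2\Lambda t|e|\le8\Lambda^2N^2|e|^2.$$

*Passing to a subset.* Every $s\in\mathcal P$ has now selected a rotation. Some rotation $e$ is selected by at least $|\mathcal P|/M$ members. Set $d_{l+1}=e$ and $r'=8\Lambda^2N^2|e|$. By (11), $r'\ge r$.

Because $t$ was the distance to a nearest neighbor, (11) shows that the members selecting $e$ are pairwise at least $|e|/A$ apart. By comparing volumes in $\mathbb R^D$, a ball of radius $Br'$ contains at most $(1+16AB\Lambda^2N^2)^D$ of them. A maximal $Br'$-separated subset $\mathcal P'$ of these members therefore has size at least $|\mathcal P|/F$.

The conditions on $d_1,\dots,d_l$ and on goodness persist because $r'\ge r$. The vector $g$ of any member that selected $e$ satisfies (10). This proves the claim.

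Suppose the original set has more than $F^h$ members. We can apply the claim $h$ times, obtaining $w_1,\dots,w_h$ and $g_1,\dots,g_h$. We finish with the determinant argument that bounds the eluder dimension of linear classes (Russo and Van Roy, 2013).

Let $\epsilon=b/(2\Lambda)$ and $V_l=\epsilon^2I+\sum_{i<l}w_iw_i^\top$. By (10), $g_l^\top V_lg_l\le b^2/2$. Cauchy–Schwarz gives

$$w_l^\top V_l^{-1}w_l\ge\frac{\langle g_l,w_l\rangle^2}{g_l^\top V_lg_l}\ge1.$$

Hence $\det V_{l+1}\ge2\det V_l$. Since $\det V_{h+1}\le(\epsilon^2+h)^D$, we get $2^h\le(1+16\Lambda^2A^2h)^D$. This contradicts the choice of $h$. ∎

### A.6 Proof of Theorem 5

Use the cells that prescribe only the class sizes. Let $\mathbf C$ be the normalized confusion matrix. Its mean $\bar{\mathbf C}_{ab}=\frac1n\sum_is_{ia}\eta_{ib}$ has constant row and column sums on a cell. For a small rational constant $w>0$, put

$$m=w\bar{\mathbf C},\qquad H=\psi(\bar{\mathbf C}),\qquad\lambda=\nabla\psi(\bar{\mathbf C})/w,\qquad R=\mathbb E\psi(\mathbf C)-H.$$

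Conditions (2) and (3) hold with $D=K^2$ and constant $\Lambda$.

For (4), regard class $a$ as having $v_a$ positions, each holding a label distribution. A rotation adds a zero-sum vector $\delta_a$ to one position of each class it visits. A disjoint rotation adds vectors $\delta'_{a'}$ at different positions. Interpolate the two changes with parameters $x,x'\in[0,1]$. The utility is affine in each position, so

$$\partial_x\partial_{x'}\mathbb E\psi(\mathbf C)=\sum_{a,b,a',b'}\delta_{ab}\delta'_{a'b'}\,\mathbb E\,\psi\Big(\mathbf C^{aa'}+\frac{E_{ab}+E_{a'b'}}n\Big).$$

Here $E_{ab}$ is a matrix unit, and $\mathbf C^{aa'}$ omits the two positions concerned.

Since $\delta_a$ and $\delta'_{a'}$ sum to zero, we may replace each value of $\psi$ by its mixed difference relative to $b=b'=1$. Taylor's theorem and $\mathbb E\|\mathbf C^{aa'}-\bar{\mathbf C}\|=O(n^{-1/2})$ show that this difference has expectation

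$$n^{-2}\,\nabla^2\psi(\bar{\mathbf C})[E_{ab}-E_{a1},\,E_{a'b'}-E_{a'1}]+O(n^{-5/2}).$$

The main terms sum to $\partial_x\partial_{x'}\psi(\bar{\mathbf C})$. The two rotations have sizes $w\|\delta\|/n$ and $w\|\delta'\|/n$, so integration proves (4) with $\gamma=O(n^{-1/2})$.

Thus (5) holds once $n$ exceeds a constant, and smaller $n$ are handled by enumeration. The utility is computable by dynamic programming over the polynomially many confusion matrices. Its values have a common denominator of polynomial length, so Algorithm 1 applies. ∎

## Appendix B

### B.1 Proof of Theorem 6

We reduce from the following NP-complete problem (Garey and Johnson, 1979, problem SP12). Given positive integers $a_1,\dots,a_{2q}$ with sum $\Sigma$, decide whether some $q$ of them sum to $\Sigma/2$. We may assume that $q$ exceeds any fixed constant.

Put $n=3q$ and $\epsilon=1/(n^4\Sigma^3)$. Create $q$ *certain* instances with label 3. Create $2q$ *uncertain* instances with

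$$\eta_i=(\tfrac12-\epsilon a_i,\ \tfrac12-\epsilon a_i,\ 2\epsilon a_i,\ 0,\dots,0).$$

Given an optimal prediction, move all certain instances to class 3. By condition 1 it remains optimal.

**The optimum splits the uncertain instances equally between classes 1 and 2.** First replace $\epsilon$ by 0. Let $J(v)$ be the utility of class 1, or of class 2, when it receives $v$ uncertain instances. The other classes do best when they receive none. Thus $U\le J(v_1)+J(v_2)+\text{const}$, with equality when $v_1+v_2=2q$.

By concentration and uniform continuity, $J(v)-\chi(v/2q)\to0$ uniformly in $v$. By condition 3, $\chi(t_1)+\chi(t_2)$ has its unique maximum over $t_1+t_2\le1$ at $(\frac12,\frac12)$. Pairs outside any fixed neighborhood of that point therefore lose $\Omega(1)$.

Inside a small enough neighborhood, the normalized counts are close to $z_0$ except with exponentially small probability. Adding instance $i$ moves them by $(y_i,1,0)/n$, where the $y_i$ are independent with mean $\frac12$. Taylor's theorem shows that $n$ times the first difference of $J$ is close to $\frac32\chi'(\frac12)>0$. Likewise, $n^2$ times the second difference is close to $\frac94\chi''(\frac12)<0$. Hence $(q,q)$ beats every other pair $(v_1,v_2)$ by $\Omega(n^{-2})$.

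Restoring $\epsilon$ changes each utility by at most $4\epsilon\Sigma\le4n^{-4}$. So the optimum still has $v_1=v_2=q$.

**The optimum balances the integers.** Let $S$ and $S'$ be the two halves. Since $f_1=f_2$, we have $U=f_1(S)+f_1(S')+\text{const}$.

The function $f_1(S)$ is multi-affine in the probabilities, and its mixed derivatives of order $j$ are bounded by $2^j$. Expand it around $\epsilon=0$. The terms of order at least three total at most $(2\epsilon\Sigma)^3$ in absolute value. By symmetry, the first-order terms of $f_1(S)+f_1(S')$ do not depend on the partition.

Let $c_2,c_1,c_0$ be the mixed second derivatives of $f_1(S)$ for a pair of uncertain instances of which two, one or none lie in $S$. In $f_1(S)+f_1(S')$, a pair on the same side has coefficient $c_2+c_0$, and a separated pair has coefficient $2c_1$. With $a(S)=\sum_{i\in S}a_i$, we get

$$U=\text{const}+\epsilon^2(2c_1-c_2-c_0)\,a(S)\,a(S')+O(\epsilon^2n^{-4}).$$

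Turning a label positive moves the counts by $(1,0,1)$ inside $S$ and by $(0,0,1)$ outside it. Concentration and Taylor's theorem give

$$2c_1-c_2-c_0=n^{-2}\big(-\partial_u^2\phi(z_0)+o(1)\big).$$

This is positive and of order $n^{-2}$, by condition 2. Since $a(S)a(S')$ is an integer, an optimal prediction maximizes it. That maximum equals $\Sigma^2/4$ exactly when the required partition exists. ∎

### B.2 Proof of Theorem 7

There is an $\varepsilon_0>0$ for which it is NP-hard to estimate the maximum cut of a cubic graph on $q$ vertices within $\varepsilon_0q$ (Berman and Karpinski, 1999). Let $\beta$ be the minimum number of uncut edges.

**A quadratic form for the cut.** Put a flow of magnitude at most 1 on each edge, and let $x_a$ be the net inflow at vertex $a$. We claim that

$$\max\sum_ax_a^2=9q-8\beta.\tag{12}$$

By convexity, the maximum is attained at an orientation. Sources and sinks contribute 9, and other vertices contribute 1.

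Given a cut, orient its edges from left to right and the remaining edges arbitrarily. Each uncut edge prevents at most one vertex from being a source or sink. Conversely, given an orientation, put sources on the left and sinks on the right. Place the other vertices greedily, each creating at most one uncut edge. This proves (12); compare Choi et al. (1989).

**A convex direction.** Put $g(x,w)=\Gamma(x/w,x)$, so that $\Phi=g(u/p,v/p)$ for $u>0$. The function $g(1,\cdot)$ is bounded and has negative derivative, so it is not concave on $(2,\infty)$. Choose a rational $\theta\in(0,\frac12)$ such that the Hessian form $Q$ of $g$ at $z=(1,1/\theta)$ is positive on $(0,1)$.

The derivative of $g$ at $z$ along $e_1=(\theta,1)$ is positive, since this direction preserves precision and increases recall. Choose a rational $\theta'\in(0,\theta)$ so that the derivative along $e_2=(\theta',1)$ is also positive and $Q(e_2)\ne0$. There are two cases.

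- If $Q(e_2)>0$, set $(b_1,b_2)=(0,1)$ and $c=Q(e_2)$.
- Otherwise, complete the square: $Q(xe_1+x'e_2)=cx^2+Q(e_2)(x'-\zeta x)^2$. Here $c>0$, because $Q$ takes a positive value. Set $b_1=1$ and $b_2=\lceil|\zeta|\rceil$.

Let $x$ and $x'$ range over the net inflows of flows bounded by $b_1$ and $b_2$. In both cases (12) gives

$$\max\sum_aQ(x_ae_1+x'_ae_2)=c\,(9q-8\beta).\tag{13}$$

**A fractional instance.** Use one class per vertex and one background class, so $K=q+1$. Fix a small rational $\delta>0$.

Each vertex $a$ has a private block of instances of mass 1, on which class $a$ has probability $\theta$. Each edge has two blocks, of masses $2\delta b_1$ and $2\delta b_2$. Both endpoints have probability $\theta$ on the first block and $\theta'$ on the second. All remaining probability belongs to the background. Each vertex class then has positive mass $\pi=\theta+6\delta(b_1\theta+b_2\theta')$.

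Allow blocks to be divided fractionally, and score each vertex class by the metric at its expected counts. Let $V$ be the maximum total score of the vertex classes. We may assume that a vertex class receives only *eligible* mass, on which its probability is positive, since other mass only lowers its precision.

Precision is at most $\theta$, and the private block alone earns $\Gamma(\theta,\theta/\pi)$. At an optimum, every vertex class therefore has recall at least $\theta/\pi$. Its argument of $g$ is then within $O(\delta)$ of $z$, where adding eligible mass strictly increases its score. So nothing is assigned to the background.

Let $z_\delta$ be the argument obtained from the private block and half of each incident edge block. The argument of class $a$ is then

$$z_\delta+\frac\delta\pi(x_ae_1+x'_ae_2),$$

with $x,x'$ as in (13). Net inflows sum to zero, so the linear terms of the Taylor expansion cancel. Thus

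$$V=q\,g(z_\delta)+\frac{c\delta^2}{2\pi^2}(9q-8\beta)+q\cdot o(\delta^2),\tag{14}$$

uniformly over graphs.

**A finite instance.** Replace each unit of mass by $T$ instances, where $T\delta$ is an integer. Moving ineligible instances to the background again lowers no vertex score.

The metric is uniformly continuous in $(u,v,p)/T$ on bounded sets with $p/T\ge\pi/2$; at $u=0$ this uses $\Gamma(\cdot,0)=0$. By Chebyshev's inequality, the expected score of each vertex class therefore differs from its score at expected counts by $o(1)$ as $T\to\infty$. Rounding a fractional allocation also costs $o(1)$ per class. Both bounds are uniform over graphs and predictions. The background contributes between 0 and 1, so

$$|\max U-V|\le1+q\cdot o(1).$$

Fix $\delta$ small, then $T$ large, then $\varepsilon$ small, all independently of the graph. By (14), for large $q$ an estimate of $\max U/K$ within $2\varepsilon$ determines $\beta$ within $\varepsilon_0q$. The real constants involved are needed only to fixed precision.

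Finally, $\Gamma$ can be approximated uniformly by a fixed finite table, so $U(s)/K$ can be evaluated within $\varepsilon$ in polynomial time. An $\varepsilon$-optimal prediction therefore yields the required estimate. ∎
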